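\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\def\EE{\mathbb{E}}
\def\erre{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\OPT{\mathrm{OPT}}

\begin{document}
\title{The $k$-Facility Location Problem Without a Prior: Truthful Mechanisms Are Asymptotically Optimal from Dimension Three On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The $k$-Facility Location Problem Without a Prior}
\institute{}
\maketitle

\begin{abstract}
We study the $k$-Facility Location Problem when the agents are independent samples from a distribution on $[0,1]^d$ that the designer does not know. We determine all pairs $(k,d)$ for which one family of truthful mechanisms has Bayesian approximation ratio tending to $1$ for every bounded density. Apart from the median, which handles $k=d=1$, such a family exists if and only if $k\ge2$ and $d\ge3$. Our mechanisms are exactly truthful in expectation at every profile, and they use no money, verification, or imposition. On the line, in the plane, and for one facility in any dimension, every prior-independent guarantee implies the same guarantee in the worst case, on every finite set of positions and up to an arbitrarily small additive error.

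\keywords{Bayesian Mechanism Design \and Facility Location Problem \and Prior-Independent Mechanisms \and Optimal Transport.}
\end{abstract}

\section{Introduction}

Mechanism Design asks how well a social objective can be optimized when the input is held by self-interested agents. Its standard example without payments is the $k$-Facility Location Problem ($k$-FLP) \cite{PT}. Agents report their positions, the designer places $k$ facilities, and each agent travels to the nearest one. For one facility on a line, the median is both truthful and optimal. Beyond this case truthfulness has a price. For $k\ge3$, deterministic anonymous truthful mechanisms have unbounded approximation ratio even on the line \cite{FT}.

Auricchio and Zhang \cite{AZ} showed that this price vanishes for a large population drawn from a known distribution $\mu$ on the line. They viewed the $k$-FLP as a projection problem in the Wasserstein space and found, for each $\mu$, a percentile mechanism whose Bayesian approximation ratio tends to $1$. They left higher dimensions and randomized mechanisms as open directions.

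A designer who knows $\mu$ can also reach ratio $1$ by ignoring the reports and placing the facilities optimally for $\mu$. The value of a mechanism therefore lies in what it does \emph{not} need to know. Two results of \cite{AZ} address this: the optimal percentile vector does not depend on the mean and scale of $\mu$, and it tolerates small errors in $\mu$. We take the question to its end. Can one truthful mechanism be asymptotically optimal for all distributions at once?

\subsection{Our Contribution}

We answer this question for every number of facilities and every dimension. Let $\beta(k,d)$ be the best limiting Bayesian approximation ratio that a family of truthful mechanisms guarantees simultaneously for all bounded densities on $[0,1]^d$. A family that guarantees ratio $1$ is called \emph{universally optimal}. Formal definitions are in Section~\ref{sec:prel}.

\begin{theorem}\label{thm:main}
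A universally optimal family of truthful mechanisms exists if and only if $k=d=1$, or $k\ge2$ and $d\ge3$. In all other cases $\beta(k,d)>1$. If $k\ge2$ and $d\le2$, then $\beta(k,d)\ge\frac{13}{12}$.
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{l@{\hskip .4in}c@{\hskip .4in}c@{\hskip .4in}c}
\toprule
 & $d=1$ & $d=2$ & $d\ge3$\\
\midrule
$k=1$ & $1$ (median) & $>1$ & $>1$\\
$k\ge2$ & $\ge13/12$ & $\ge13/12$ & $1$\\
\bottomrule
\end{tabular}
\caption{The best prior-independent ratio $\beta(k,d)$.}
\end{table}

The positive part follows from a guarantee that holds at every profile (Theorem~\ref{thm:upper}). The excess cost is at most an arbitrarily small constant plus a multiple of the Wasserstein distance from the reports to the densities below a given bound.

The idea is as follows. An agent at $x$ cannot gain by lying if the expected cost at $x$ ignores the reports near $x$ and increases with the mass of reports elsewhere. We start from a nearly optimal sampling rule and add a small, rapidly oscillating correction to its cost function to obtain this property, up to a negligible term. The difficulty is that the correction must itself come from a lottery over facility locations. The cost function of two facilities has a kink along their bisecting hyperplane. From dimension three on, these kinks can produce the correction while using arbitrarily little probability.

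The negative part follows from a general reduction (Theorem~\ref{thm:transfer}). If $d\le2$ or $k=1$, a prior-independent ratio $R$ yields truthful mechanisms with worst-case ratio $R$ on any finite set of positions, up to an arbitrarily small additive error. Worst-case lower bounds that use finitely many profiles and tolerate such an error therefore apply to the Bayesian problem.

\subsection{Related Work}

The closest work is \cite{AZ}, which analyses the percentile mechanisms of \cite{SBS}. Capacitated variants are treated in \cite{AZZ,AZ2}. These papers tune the mechanism to the distribution. For one facility in $\erre^d$, approximate truthfulness under random inputs is studied in \cite{EFGH,ZZ}.

In the worst case, randomized truthful mechanisms for two facilities achieve ratio $4$ in every metric space \cite{LSWZ}. Ma and Peng \cite{MP} recently obtained $11/3$ in Euclidean spaces and raised the lower bound of \cite{LWZ} to $(1+\sqrt2)/2$. For three facilities on the line, ratio $8$ is achievable \cite{AMS}; see also \cite{Jia}. For one facility in the plane, ratio $4/\pi$ is achievable \cite{Bar,CLW}.

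Near-optimality without a prior has been obtained in other models. Nissim, Smorodinsky, and Tennenholtz allow the designer to restrict which facility an agent uses \cite{NST}, or work with undominated strategies \cite{NST2}. From them we borrow the idea of absorbing a small incentive error with a strictly truthful component. Fotakis and Patsilinakos \cite{FP} restrict the domain to perturbation-stable instances. To our knowledge, no exactly truthful, universally optimal mechanism was known in the standard model other than the median.

Several of our tools come from other areas. Superposing kinks through the Radon transform is familiar from the theory of ReLU networks \cite{OWSS}. Lemma~\ref{lem:forecast} is an instance of defensive forecasting \cite{VTS}. The estimate \eqref{eq:max} adapts the Fourier argument for maximal hyperplane integrals in \cite{Fal,OS}. The integration by parts in Lemma~\ref{lem:trace} resembles the fingerprinting arguments of differential privacy \cite{DSSUV}.

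\section{Preliminaries}\label{sec:prel}

We now fix the model. Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes constants that depend only on $k$ and $d$.

\paragraph{The $k$-Facility Location Problem.}
Positions and reports lie in $\Omega=[0,1]^d$. Facilities can be placed anywhere in $\erre^d$ and may coincide. If they are at $\vec y=(y_1,\dots,y_k)$, an agent at $x$ pays $c_{\vec y}(x)=\min_j|x-y_j|$. The \emph{cost function} of a lottery over $\vec y$ is $x\mapsto\EE[c_{\vec y}(x)]$. We require it to be finite, and it is then $1$-Lipschitz. A function is \emph{attainable} if it agrees on $\Omega$ with the cost function of a lottery. Attainable functions form a convex set.

\paragraph{Mechanism Design.}
A mechanism $f$ measurably assigns a lottery to each profile $\vec x\in\Omega^n$. We write $u_f(\cdot\,;\vec x)$ for its cost function. The mechanism is \emph{truthful} (in expectation) if
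\[
u_f(x_i;\vec x)\le u_f(x_i;x_i',\vec x_{-i})\qquad\text{for all }\vec x,\ i,\ x_i'.
\]
Let $\mu_{\vec x}=\frac1n\sum_i\delta_{x_i}$. The Social Cost of $f$ is $SC_f(\vec x)=\int u_f(\cdot\,;\vec x)\,d\mu_{\vec x}$. The \emph{Random Dictator} places all facilities at a uniformly chosen report. Under it, reporting $x'$ in place of $x$ raises the agent's cost by exactly $|x-x'|/n$.

\paragraph{Basic Notions on Optimal Transport.}
Let $\OPT(\mu)=\min_{\vec y}\int c_{\vec y}\,d\mu$ and $SC_{opt}(\vec x)=\OPT(\mu_{\vec x})$. As in \cite{AZ}, $\OPT(\mu)$ is the $W_1$ distance from $\mu$ to the measures with at most $k$ atoms. The integrals of a $1$-Lipschitz function under $\mu$ and $\nu$ differ by at most $W_1(\mu,\nu)$. Hence $\OPT$ is $1$-Lipschitz, and an optimal placement for $\nu$ costs at most $\OPT(\mu)+2W_1(\mu,\nu)$ under $\mu$.

Let $\vec X_n$ consist of $n$ independent samples from $\mu$, and set $\kappa_n=\sup_\mu\EE[W_1(\mu,\mu_{\vec X_n})]$, over all probability measures on $\Omega$. Rounding to a fine grid shows that $\kappa_n\to0$.

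\paragraph{Bayesian Analysis.}
Let $\mathcal D_A$ be the set of probability measures on $\Omega$ with density at most $A$. A \emph{prior} is a member of some $\mathcal D_A$. For every prior, $\EE[SC_{opt}(\vec X_n)]\to\OPT(\mu)>0$. The \emph{prior-independent ratio} of a family $(f_n)$, where $f_n$ is a mechanism for $n$ agents, is
\[
\sup_{\mu\text{ prior}}\ \limsup_{n\to\infty}B^{(n)}_{ar}(f_n;\mu),\qquad
B^{(n)}_{ar}(f_n;\mu)=\frac{\EE[SC_{f_n}(\vec X_n)]}{\EE[SC_{opt}(\vec X_n)]}.
\]
Its infimum over truthful families is $\beta(k,d)$. The family knows neither $\mu$ nor $A$.

\section{The Cost Functions of Lotteries}\label{sec:lot}

In this section and the next, $k\ge2$ and $d\ge3$. We construct a norm in which every small perturbation of a fixed cost function is attainable.

Let $\BB$ be the open ball of radius $\rho=2d$ about the origin, and let $\Omega'$ be the open $\frac12$-neighbourhood of $\Omega$. Let $\omega$ be the probability density proportional to $(1+|y|^2)^{-(d+2)/2}$. The function $u_0(x)=\int|x-y|\omega(y)\,dy$ is smooth and attainable. Smooth perturbations of $u_0$ need only one facility.

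\begin{lemma}\label{lem:smooth}
For every smooth $h$ on $\Omega'$ with bounded derivatives and every $m\in\erre$, there is a function $\sigma$ with
\[
\int\sigma=m,\qquad|\sigma|\le C\big(\|h\|_{C^{2d+2}(\Omega')}+|m|\big)\,\omega,\qquad
\int|x-y|\sigma(y)\,dy=h(x)\ \text{ on }\Omega.
\]
\end{lemma}

\begin{proof}
Subtracting $mu_0$ from $h$ reduces the claim to $m=0$. Multiply $h$ by a smooth cutoff supported in $\Omega'$ and equal to $1$ on $\Omega$. Define $\sigma$ by $\widehat\sigma(\xi)=-c|\xi|^{d+1}\widehat h(\xi)$, so that $\int\sigma=0$. The derivatives of $\widehat\sigma$ of order at most $d+2$ have $L^1$ norm at most $C\|h\|_{C^{2d+2}}$, which gives the pointwise bound. Finally, $|x|$ is a constant multiple of $\int(1-\cos(\xi\cdot x))|\xi|^{-d-1}d\xi$. Fubini's theorem and Fourier inversion give the last identity for a suitable constant $c$.
\qed\end{proof}

We now use two facilities. For a unit vector $\theta$ and $|t|\le\rho$, the pair $(t\pm4\rho)\theta$ has cost $q_{\theta,t}(x)=F(x,\theta,\theta\cdot x-t)$, where
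\[
F(x,\theta,\tau)=\big(|x|^2-(\theta\cdot x)^2+(4\rho-|\tau|)^2\big)^{1/2}.
\]
Let $\mathcal Rg(\theta,t)$ be the integral of $g$ over the hyperplane $\{\theta\cdot x=t\}$. For $g\in C_c^\infty(\BB)$ and $x\in\BB$, set
\[
Tg(x)=\int_{S^{d-1}}\int_{-\rho}^{\rho}q_{\theta,t}(x)\,\mathcal Rg(\theta,t)\,dt\,d\theta .
\]

We invert $T$ up to a smooth error. Only $|\tau|\le2\rho$ occurs above, so we may multiply $F$ by a smooth even cutoff in $\tau$ that equals $1$ there and vanishes for $|\tau|\ge3\rho$. Let $\widehat F$ be the Fourier transform in $\tau$. The Fourier slice formula gives
\[
Tg(x)=\frac1\pi\int e^{i\xi\cdot x}\,\widehat F\big(x,\xi/|\xi|,|\xi|\big)\,|\xi|^{1-d}\,\widehat g(\xi)\,d\xi .
\]
The function $F$ is even in $\tau$ and smooth in all variables for $\tau\ge0$. Integration by parts therefore shows that $\widehat F$ is a classical symbol of order $-2$, smooth in $(x,\theta)$, with
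\[
\widehat F(x,\theta,\lambda)=8\rho\big(|x|^2-(\theta\cdot x)^2+16\rho^2\big)^{-1/2}\lambda^{-2}+O(\lambda^{-4}).
\]
Bounded frequencies contribute a smooth kernel. Thus $T$ is an elliptic pseudodifferential operator of order $-d-1$ on $\BB$.

We use two standard facts. An elliptic operator has a properly supported inverse, of the opposite order, modulo operators with smooth kernel \cite[Sect.~18.1]{Hor}. The kernel of an operator of order $d+1$ is locally $O(|x-y|^{-2d-1})$ off the diagonal \cite[Ch.~VI]{Ste}.

Let $P_0$ be such an inverse of $T$. Taking real parts, we may assume that it preserves real functions. Fix $\zeta\in C_c^\infty(\BB)$ equal to $1$ on $\Omega'$, and put $Pg=P_0(\zeta g)$. For smooth $g$, the function $Pg$ is supported in a fixed compact subset of $\BB$, and
\begin{equation}\label{eq:param}
\|TPg-g\|_{C^{2d+2}(\Omega')}\le C\|g\|_{L^\infty(\BB)}.
\end{equation}
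We define
\[
[g]=\mathcal R(Pg),\qquad
\|g\|_*=\|g\|_{L^\infty(\BB)}+\int_{S^{d-1}}\sup_t\big|[g](\theta,t)\big|\,d\theta .
\]

\begin{lemma}\label{lem:attain}
There is $c_*\in(0,1)$ such that $u_0+g$ is attainable whenever $g$ is smooth and $\|g\|_*\le c_*$.
\end{lemma}

\begin{proof}
Let $M(\theta)=\sup_t|[g](\theta,t)|$. Give the pairs $(t\pm4\rho)\theta$, $|t|\le\rho$, the nonnegative density $M(\theta)+[g](\theta,t)$. This measure has mass $m\le C\|g\|_*$ and cost
\[
TPg(x)+\int M(\theta)\int_{-\rho}^\rho q_{\theta,t}(x)\,dt\,d\theta .
\]
The inner integral equals $\int_0^{\rho+\theta\cdot x}F\,d\tau+\int_0^{\rho-\theta\cdot x}F\,d\tau$, which is smooth in $x$, uniformly in $\theta$. By \eqref{eq:param}, the cost is $g+h$ with $\|h\|_{C^{2d+2}(\Omega')}\le C\|g\|_*$. Take $\sigma$ from Lemma~\ref{lem:smooth} for $h$ and $m$, and add single facilities with density $\omega-\sigma$. This density is nonnegative if $c_*$ is small. The total mass is $1$ and the total cost on $\Omega$ is $u_0+g$.
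\qed\end{proof}

The next lemma shows that a small bump mostly uses hyperplanes that pass near it.

\begin{lemma}\label{lem:bump}
Let $0<\eta\le1$. Let $\varphi$ be smooth and supported in $B(y,8d\eta)$, with $|\partial^\alpha\varphi|\le\eta^{-|\alpha|}$ for $|\alpha|\le2d+3$. Then $[\varphi]$ is $C\eta^{-d-2}$-Lipschitz and
\[
\big|[\varphi](\theta,t)\big|\le C\eta^{-2}\big(1+|\theta\cdot y-t|/\eta\big)^{-1}.
\]
\end{lemma}

\begin{proof}
We have $|\widehat{\zeta\varphi}(\xi)|\le C\eta^d(1+\eta|\xi|)^{-2d-3}$. Hence $|P\varphi|\le C\eta^{-d-1}$ and $|\nabla P\varphi|\le C\eta^{-d-2}$. The latter bound gives the Lipschitz claim. The former, together with the kernel estimate, gives $|P\varphi(x)|\le C\eta^{-d-1}(1+|x-y|/\eta)^{-2d-1}$. Integrating over the hyperplane finishes the proof.
\qed\end{proof}

The same Fourier estimate gives $\|[g]\|_\infty\le C\|g\|_{C^{2d+3}(\BB)}$ for all smooth $g$.

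\section{The Universally Optimal Mechanism}\label{sec:upper}

We first build a substitute for the total mass of a density which, when evaluated at $x$, does not depend on the density near $x$. We then insert it into the cost function of a sampling rule.

\subsection{Counting the Agents Who Are Elsewhere}

Let $\mathcal L$ be the set of measurable $\Lambda:\erre^d\to[0,1]$ that vanish outside $\Omega$.

\begin{proposition}\label{prop:count}
For every $\delta\in(0,1)$ there are $\eta_0>0$ and smooth functions $S(\cdot\,;\Lambda)$ on $\erre^d$, for $\Lambda\in\mathcal L$, with each derivative bounded uniformly in $\Lambda$, such that:
\begin{enumerate}
\item[(i)] $S(x;0)=0$ and $|S(x;\Lambda)-S(x;\Lambda')|\le2\|\Lambda-\Lambda'\|_1$;
\item[(ii)] if $\Lambda'\ge\Lambda$ outside $B(x,\eta_0)$, then $S(x;\Lambda')\ge S(x;\Lambda)$;
\item[(iii)] $\big\|b\cdot\big(S(\cdot\,;\Lambda)-\int\Lambda\big)\big\|_*\le\delta\|b\|_{C^{4d+4}(2\BB)}$ for every smooth $b$.
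\end{enumerate}
\end{proposition}

The natural attempt is to replace the mass near $x$ with a guess based on the mass elsewhere. To obtain (iii), the errors of these guesses must nearly cancel along every hyperplane, whatever $\Lambda$ is. The following lemma provides such guesses.

\begin{lemma}\label{lem:forecast}
Let $\mathcal A$ be a finite set of vectors in $[-\frac12,\frac12]^L$. There are forecasts $e_p=e_p(o_1,\dots,o_{p-1})\in[0,1]$ such that, for all $o\in\{0,1\}^L$ and $a\in\mathcal A$,
\[
\sum_pa_p(o_p-e_p)\le\sum_pa_p^2o_p+\log|\mathcal A|.
\]
\end{lemma}

\begin{proof}
Before step $p$, let $W_a=\exp\sum_{s<p}\big(a_s(o_s-e_s)-a_s^2o_s\big)$ and $W=\sum_aW_a$. Initially $W=|\mathcal A|$, so it suffices to keep $W$ from increasing. With forecast $e$ and outcome $o$, its new value is $G_o(e)=\sum_aW_a\exp(a_p(o-e)-a_p^2o)$. Since $\exp(y-y^2)\le1+y$ for $|y|\le\frac12$,
\[
(1-e)G_0(e)+eG_1(e)\le\sum_aW_a\exp(-a_pe)(1+a_pe)\le W.
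\]
Take $e=0$ if $G_1(0)\le G_0(0)$. Failing that, take $e=1$ if $G_0(1)\le G_1(1)$. Otherwise, continuity gives an $e$ with $G_0(e)=G_1(e)$. In each case both $G_0(e)$ and $G_1(e)$ are at most $W$.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:count}]
We construct a function $S_j$ at each scale $\eta=2^{-j}$, $j\ge3$, and then average over scales. The construction has a parameter $\lambda>0$, and we assume that $\lambda\eta$ is below a sufficiently small constant.

\smallskip\noindent\emph{Step 1: one scale.}
Divide $\Omega$ into cells of side $\eta$, and colour them by their integer coordinates modulo $4$. Let $\Lambda_Q$ be the average of $\Lambda$ on the cell $Q$. Let $\chi_Q$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to $1$ on the concentric cube of side $3\eta$ and supported in the open concentric cube of side $4\eta$. Bumps of the same colour have disjoint supports.

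Inside each dyadic block of side $8\eta$, pair every cell with its translate by $\pm4\eta$ in the first coordinate. Paired cells have the same colour. For a pair $p=(Q,Q')$, let $y_p$ be the centre of $Q$ and put
\[
z_p=\Lambda_Q-\Lambda_{Q'},\qquad\varphi_p=\eta^d(\chi_Q-\chi_{Q'}).
\]
Order the pairs of each colour. In Step 2 we choose numbers $e_p\in[-1,1]$ that depend only on the $z_{p'}$ of earlier pairs of the same colour, and that are $1$-Lipschitz in each $z_{p'}$. We set
\[
S_j(x;\Lambda)=\int\Lambda-\sum_p(z_p-e_p)\varphi_p(x).
\]

Fix $x$ and increase a single $\Lambda_Q$ by $h$. The integral increases by $\eta^dh$. In the sum, only pairs with the colour of $Q$ are affected, and at most one of them, say $p$, has $\varphi_p(x)\ne0$. If $Q$ belongs to $p$, then $e_p$ is unchanged. If it does not, then $z_p$ is unchanged. Either way, the sum changes by at most $\eta^dh$, so $S_j$ increases by an amount in $[0,2\eta^dh]$. If $Q$ meets $B(x,\eta)$, then $\chi_Q(x)=1$, the sum increases by exactly $\eta^dh$, and $S_j$ does not change. Thus $S_j$ satisfies the Lipschitz bound in (i), and it satisfies (ii) with radius $\eta$. Moreover, $|S_j-\int\Lambda|\le C\eta^d$.

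\smallskip\noindent\emph{Step 2: the forecasts.}
List the real trigonometric monomials on $[-2\rho,2\rho]^d$ by increasing frequency as $b_1,b_2,\dots$, scaled so that $\|b_\nu\|_{C^{2d+3}}=1/\nu$. Cutting off a smooth $b$ and expanding it in a Fourier series gives
\begin{equation}\label{eq:exp}
b=\sum_\nu\alpha_\nu b_\nu\ \text{ on }\BB,\qquad\sum_\nu|\alpha_\nu|\le C\|b\|_{C^{4d+4}(2\BB)}.
\end{equation}
For each $\nu$, $\theta$, and $|t|\le\rho$, consider the vector $v$ with entries $v_p=[b_\nu\varphi_p](\theta,t)$. By Lemma~\ref{lem:bump}, the entries are $C\eta^{-2}$-Lipschitz in $(\theta,t)$ and
\begin{equation}\label{eq:v}
|v_p|\le C\nu^{-1}\eta^{d-2}\big(1+|\theta\cdot y_p-t|/\eta\big)^{-1}\le C\eta.
\end{equation}
Hence this set of vectors contains an $\eta^{d+1}$-net $\mathcal V$, in the maximum norm, with $\log|\mathcal V|\le Cj$.

For $s\in(0,1)$, let $o_p^{\pm,s}=\mathbf 1\{\pm z_p>s\}$ and $\lambda_s=\lambda\lceil js\rceil/j$. For each colour, sign, and $s$, apply Lemma~\ref{lem:forecast} to these bits, using the vectors $\lambda_sv$ and $-\lambda_sv$ for $v\in\mathcal V$, restricted to that colour. Use the same forecasting rule for equal values of $\lambda_s$. Call the forecasts $e_p^{\pm,s}$, and define $e_p$ in parallel with $z_p$:
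\[
z_p=\int_0^1(o_p^{+,s}-o_p^{-,s})\,ds,\qquad e_p=\int_0^1(e_p^{+,s}-e_p^{-,s})\,ds .
\]
Changing an earlier $z_{p'}$ by $h$ changes its bits on a set of $(\pm,s)$ of measure $|h|$. So $e_p$ has the properties used in Step 1.

We have $\int_0^{|z|}\lambda_s\,ds\le\lambda(z^2+j^{-2})$ and $\int_0^1\lambda_s^{-1}ds\le C\lambda^{-1}\log j$. Divide the bound of Lemma~\ref{lem:forecast} by $\lambda_s$, integrate in $s$, and sum over signs and colours. For $v\in\mathcal V$ this gives
\[
\Big|\sum_pv_p(z_p-e_p)\Big|\le\lambda\sum_pv_p^2(z_p^2+j^{-2})+\frac{Cj\log j}{\lambda}.
\]
There are at most $\eta^{-d}$ pairs. The bound therefore extends from the net to all the vectors $v$, after doubling the first term on the right and adding $C\eta$.

Let $\Lambda_j$ equal $\Lambda_Q$ on each cell $Q$ of side $2^{-j}$ and vanish outside $\Omega$. Put
\[
\Delta_j=\Lambda_j-\Lambda_{j-3},\qquad
V_j(\theta,t)=\frac1\pi\int\frac{\eta\,\Delta_j(y)^2}{\eta^2+(\theta\cdot y-t)^2}\,dy .
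\]
Paired cells lie in the same block, so $z_p$ is the difference of the values of $\Delta_j$ on them. Since $d\ge3$, we have $\eta^{2d-4}\le\eta^{d-1}$. Thus \eqref{eq:v} gives $\sum_pv_p^2z_p^2\le CV_j(\theta,t)$ and $\sum_pv_p^2\le C$. We conclude that, for all $\nu$ and pointwise in $(\theta,t)$,
\begin{equation}\label{eq:onescale}
\Big|\big[b_\nu\big(S_j-{\textstyle\int}\Lambda\big)\big]\Big|\le C\Big(\lambda\,(V_j+j^{-2})+\frac{j\log j}{\lambda}+2^{-j}\Big).
\end{equation}

\smallskip\noindent\emph{Step 3: the sum of the variances.}
We claim that, for any finite set of scales, $V=\sum_jV_j$ satisfies
\begin{equation}\label{eq:max}
\int_{S^{d-1}}\sup_tV(\theta,t)\,d\theta\le C.
\end{equation}
The sequence $(\Lambda_j)$ is a martingale on $\Omega$ bounded by $1$. Burkholder's inequality \cite{Bur} bounds the $L^4$ norm of its square function by $C\|\Lambda\|_4$. Hence $\|\sum_j\Delta_j^2\|_2\le C$.

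Let $G=\sum_j\mathcal P_{2^{-j}}*\Delta_j^2$, where $\mathcal P_\eta$ is the Poisson kernel on $\erre^d$, with Fourier transform $e^{-\eta|\xi|}$. Clearly $\|G\|_1\le C$. For $g\ge0$,
\[
\int Gg\le\int\Big(\sum_j\Delta_j^2\Big)\sup_\eta(\mathcal P_\eta*g)\le C\|g\|_2
\]
by the Hardy--Littlewood maximal inequality, so $\|G\|_2\le C$ as well. The Fourier transform of $V(\theta,\cdot)$ at $\tau$ is $\widehat G(\tau\theta)$. By Fourier inversion, the left side of \eqref{eq:max} is at most
\[
C\int|\widehat G(\xi)|\,|\xi|^{1-d}d\xi\le C\|G\|_1+C\|G\|_2\Big(\int_{|\xi|>1}|\xi|^{2-2d}d\xi\Big)^{1/2}.
\]
The last integral is finite because $d\ge3$.

\smallskip\noindent\emph{Step 4: averaging.}
Take $j_0$ large. Since $\sum1/(j\log j)$ diverges, we can choose $j_1$ so that $W=\sum_{j=j_0}^{j_1}1/(j\log j)$ lies in $[\delta^{-2},2\delta^{-2}]$. Put $w_j=1/(Wj\log j)$, and build $S_j$ with $\lambda=\delta/w_j\le2\delta^{-1}j\log j$. If $j_0$ is large enough, every $\lambda2^{-j}$ is as small as required and $2^{-j_0}\le\delta$.

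Let $S=\sum_{j=j_0}^{j_1}w_jS_j$. Since $\sum_jw_j=1$, \eqref{eq:onescale} gives
\[
\Big|\big[b_\nu\big(S-{\textstyle\int}\Lambda\big)\big]\Big|\le C\Big(\delta(V+1)+\frac1{\delta W}+2^{-j_0}\Big)\le C\delta(V+1).
\]
Together with \eqref{eq:exp}, \eqref{eq:max}, and $|S-\int\Lambda|\le C\delta$, this proves (iii) with $C\delta$ in place of $\delta$. Subtracting $S(\cdot\,;0)$ at most doubles this constant and ensures (i). Property (ii) holds with $\eta_0=2^{-j_1}$. The derivatives are uniformly bounded because $S$ is a combination of finitely many fixed smooth functions with bounded coefficients. Rescaling $\delta$ completes the proof.
\qed\end{proof}

\subsection{The Mechanism and Its Bayesian Analysis}

\begin{theorem}\label{thm:upper}
Let $k\ge2$, $d\ge3$, $\varepsilon\in(0,\frac12)$, and $A\ge1$. There is a constant $M=M(\varepsilon,A,k,d)$ such that, for every $n$, some anonymous truthful mechanism $f$ satisfies
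\[
SC_f(\vec x)\le SC_{opt}(\vec x)+C\varepsilon+M\inf_{\nu\in\mathcal D_A}W_1(\mu_{\vec x},\nu)\qquad\text{for all }\vec x\in\Omega^n.
\]
\end{theorem}

\begin{proof}
Fix a smooth even probability density $\vartheta$ supported in the unit ball, and let $\vartheta_r$ be its rescaling to radius $r$. Choose $m$ with $\kappa_m\le\varepsilon$, and partition $\Omega$ into cubes $\Omega_1,\dots,\Omega_q$ of diameter at most $\varepsilon$. For $I=(i_1,\dots,i_m)$, let $\vec y_I$ be optimal for $m$ agents at the centres of $\Omega_{i_1},\dots,\Omega_{i_m}$.

The function $c_I=c_{\vec y_I}*\vartheta_\varepsilon$ is smooth and positive, and it is the cost function of a random translate of $\vec y_I$. Let $\psi=|\cdot|*\vartheta_r$, with $r\le1$ so small that $\gamma:=\psi(0)\le c_I(x)$ for all $I$ and $x\in\Omega$. Then $\psi(\cdot-z)$ is the cost function of one facility placed at random near $z$. Since $\psi$ is smooth, even, and convex, $0\le\psi(x)-\gamma=O(|x|^2)$.

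\smallskip\noindent\emph{The sampling rule.}
Let $\eta\in(0,\varepsilon)$, to be chosen last. Smooth the reports and split them into a light part and a heavy part:
\[
\varrho=\vartheta_\eta*\mu_{\vec x},\qquad\Lambda=\min(\varrho,A)\mathbf 1_\Omega,\qquad H=\varrho-\Lambda .
\]
At each point, $\Lambda$ and $H$ are nondecreasing $1$-Lipschitz functions of $\varrho$. Put $\ell_i=\int_{\Omega_i}\Lambda$ and $\ell=\sum_i\ell_i$.

Draw $m$ independent points from $\varrho=\Lambda+H$, labelling each by the part it came from. If all are light, use the lottery with cost $c_I$, where $I$ lists their cubes. Otherwise use the lottery with cost $\psi(\cdot-z)$, where $z$ is the first heavy point.

Let $D(x)=\int(\psi(x-z)-\gamma)H(z)\,dz$. For an $m\times q$ array $\tau$, define
\[
\Phi(x;\tau)=\gamma+\sum_I(c_I(x)-\gamma)\prod_{s=1}^m\tau_{s,i_s}+D(x)\Pi(\tau),\qquad
\Pi(\tau)=\sum_{a=0}^{m-1}\prod_{s=1}^{a}\sum_{i}\tau_{s,i}.
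\]
Since $\ell^m+(1-\ell)\sum_{a<m}\ell^a=1$, the cost function $v$ of the sampling rule is $\Phi$ evaluated at $\tau_{s,i}=\ell_i$.

\smallskip\noindent\emph{The correction.}
Let $S^{(s)}$ be given by Proposition~\ref{prop:count} with parameter $\delta_s$, for $s=1,\dots,m$. Let $w(x)$ be $\Phi(x;\tau)$ evaluated at
\[
\tau_{s,i}=S_{s,i}(x):=A\,S^{(s)}\big(x;\mathbf 1_{\Omega_i}\Lambda/A\big).
\]
The function $\Phi$ is affine in each row of $\tau$. Replacing the rows in order gives
\[
w-v=\sum_{s,i}b_{s,i}\,(S_{s,i}-\ell_i),
\]
where $b_{s,i}$ is a fixed polynomial in the $c_I$, in $D$, in the $\ell_{i'}$, and in the $S_{s',i'}$ with $s'<s$. Its $C^{4d+4}(2\BB)$ norm has a bound that does not depend on $n$, $\vec x$, $\eta$, or $\delta_s,\dots,\delta_m$. By (iii), we can choose $\delta_1,\dots,\delta_m$ successively so that $\|w-v\|_*\le\varepsilon c_*$ for all $n$, $\vec x$, and $\eta$. We take $\eta$ smaller than the $m$ resulting radii $\eta_0$.

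The mechanism $f$ runs
\begin{itemize}
\item the sampling rule, with probability $1-2\varepsilon$;
\item the lottery of Lemma~\ref{lem:attain} for $g=(1-2\varepsilon)(w-v)/\varepsilon$, with probability $\varepsilon$;
\item the Random Dictator, with probability $\varepsilon$.
\end{itemize}
On $\Omega$, its cost function is exactly
\begin{equation}\label{eq:cost}
u_f(x;\vec x)=(1-2\varepsilon)w(x)+\varepsilon u_0(x)+\varepsilon\int|x-z|\,d\mu_{\vec x}(z).
\end{equation}

\smallskip\noindent\emph{Truthfulness.}
Let an agent at $x$ report $x'$, so that $\varrho$ becomes $\varrho'$. Then $\|\varrho'-\varrho\|_1\le C|x-x'|/(n\eta)$, and $\varrho'\ge\varrho$ outside $B(x,\eta)$. Hence neither $\Lambda$ nor $H$ decreases outside that ball. By (i) and (ii), each $S_{s,i}(x)$ is nonnegative and does not decrease.

Split $D(x)=D_{\rm far}+D_{\rm near}$, according to whether $|z-x|\ge\eta$. The term $D_{\rm far}$ is nonnegative and does not decrease. Since $c_I(x)\ge\gamma$, the only part of $w(x)$ that can decrease is $D_{\rm near}\Pi$.

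Let $C'$ denote constants independent of $\eta$, $n$, and the profiles. By (i), $\sum_iS_{s,i}(x)\le2$, so $\Pi\le2^m$, and $\Pi$ changes by at most $C'\|\varrho'-\varrho\|_1$. Also $D_{\rm near}\le C'\eta^2$, and it changes by at most $C'\eta^2\|\varrho'-\varrho\|_1$. Thus $w(x)$ decreases by at most $C'\eta|x-x'|/n$. The last term of \eqref{eq:cost} increases by $\varepsilon|x-x'|/n$. Therefore $f$ is truthful once $\eta\le\varepsilon/C'$.

\smallskip\noindent\emph{Social Cost.}
Let $h=1-\ell$. A heavy point is drawn with probability at most $mh$, and the cost is then at most $C$. Conditionally on all points being light, they are independent samples from $\Lambda/\ell$, and $W_1(\Lambda/\ell,\mu_{\vec x})\le\eta+Ch$. The empirical measure of the centres of their cubes is then at expected distance at most $3\varepsilon+Ch$ from $\mu_{\vec x}$. Since $|c_I-c_{\vec y_I}|\le\varepsilon$ and $|w-v|\le\varepsilon$, we get
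\[
SC_f(\vec x)\le SC_{opt}(\vec x)+C(\varepsilon+mh).
\]

For $\nu\in\mathcal D_A$, the density $\vartheta_\eta*\nu$ is at most $A$, and its mass outside $\Omega$ is at most $2dA\eta$. Its $L^1$ distance from $\varrho$ is at most $CW_1(\mu_{\vec x},\nu)/\eta$. Hence
\[
h\le2dA\eta+CW_1(\mu_{\vec x},\nu)/\eta .
\]
Requiring also $\eta\le\varepsilon/(mA)$ proves the theorem with $M=Cm/\eta$.
\qed\end{proof}

\begin{corollary}\label{cor:upper}
If $k\ge2$ and $d\ge3$, there are anonymous truthful mechanisms $f_n$ such that $B^{(n)}_{ar}(f_n;\mu)\to1$ for every prior $\mu$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $A=A_n\ge3$ and $\varepsilon=1/A_n$, where $A_n\to\infty$ so slowly that the constants $M_n$ satisfy $M_n\kappa_n\to0$. Any prior lies in $\mathcal D_{A_n}$ for large $n$. The expected excess cost is then at most $C/A_n+M_n\kappa_n\to0$, while the expected optimum tends to $\OPT(\mu)>0$.
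\qed\end{proof}

\section{From Prior-Independent to Worst-Case Guarantees}\label{sec:lower}

In this section, $d\le2$ or $k=1$. To simulate a worst-case instance by a prior, we replace each agent with a cloud of agents in a small cube. Truthfulness protects each member of the cloud against its own deviation, but says nothing directly about the cloud moving as a whole. We show that a random perturbation of the density closes this gap.

Let $f$ be a truthful mechanism for $n$ agents such that $u_f(x;\cdot)$ is integrable on $\Omega^n$. For a prior $\mu$, define
\[
U_\mu(x)=\EE[u_f(x;\vec X_n)],\qquad K_\mu(x,z)=\sum_{i=1}^n\EE[u_f(x;z,\vec X_{-i})].
\]
The product rule and truthfulness give, for signed measures $\nu$ of mass zero and bounded density,
\begin{equation}\label{eq:K}
\frac{d}{ds}U_{\mu+s\nu}(x)\Big|_{s=0}=\int K_\mu(x,z)\,d\nu(z),\qquad K_\mu(x,x)\le K_\mu(x,z).
\end{equation}
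The function $K_\mu(\cdot,z)$ is $n$-Lipschitz, and $K_\mu$ is bounded because $K_\mu(z,z)\le nU_\mu(z)$. For a cube $Q\subset\Omega$ of side $r$, with uniform probability measure $\nu_Q$, put
\[
\Gamma_Q(\mu)=\iint\big(K_\mu(x,z)-K_\mu(x,x)\big)\,d\nu_Q(x)\,d\nu_Q(z)\ \ge0 .
\]

We define the perturbation using multiwavelets \cite{Alp}. Inner products and $L^2$ norms now refer to $\nu_Q$. For $j\ge0$, let $E_j$ be the space of functions that are polynomials of degree at most $d$ on each dyadic subcube of $Q$ of side $2^{-j}r$. Let $E_{-1}$ be the constants. By choosing a basis on one parent cube and copying it to the others, we obtain an orthonormal basis $\Psi_j$ of $E_j\ominus E_{j-1}$ with $|\Psi_j|\le C2^{jd}$ and $\sum_{\phi\in\Psi_j}|\phi|\le C2^{jd/2}$ pointwise.

Let the $Z_\phi$ be independent, with density $\pi(z)$ proportional to $\exp(-1/(1-z^2))$ on $(-1,1)$. Set
\[
\xi_Q=\sum_{j\ge0}a_j\sum_{\phi\in\Psi_j}Z_\phi\,\phi,\qquad a_j=a\,(j+1)^{-2}\,2^{-jd/2}.
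\]
For a suitable $a=a(d)>0$, we have $|\xi_Q|\le1$ and $\int\xi_Q\,d\nu_Q=0$. The variables $\tau_\phi=-\pi'(Z_\phi)/\pi(Z_\phi)$ are independent, centred, and have all moments finite.

\begin{lemma}\label{lem:width}
For every $j\ge0$,
\[
\EE\sup_{\vec y}\Big|\sum_{\phi\in\Psi_j}\tau_\phi\langle c_{\vec y},\phi\rangle\Big|\le Cr\,2^{-jd/2}\,2^{-j/4}.
\]
\end{lemma}

\begin{proof}
By scaling, assume that $r=1$ and that $Q$ is centred at the origin. Put $\eta=2^{-j}$. We first show that
\begin{equation}\label{eq:coef}
\sum_{\phi\in\Psi_j}\langle c_{\vec y},\phi\rangle^2\le\mathrm{dist}(c_{\vec y},E_{j-1})^2\le C\eta^{d+1}.
\end{equation}
This is clear for $j=0$. For $j\ge1$, consider the dyadic cubes of side $2\eta$. On a cube that meets no bisector of two distinct facilities, $c_{\vec y}=|\cdot-y_i|$ for a single $i$. If the cube is at distance $t$ from $y_i$, Taylor's theorem and the Lipschitz bound give a polynomial approximation with error at most $C\eta(1+t/\eta)^{-d}$. These cubes contribute at most $C\eta^{d+2}$ to the squared distance. The other cubes have total volume at most $C\eta$ and contribute at most $C\eta^3$. They exist only if $k\ge2$, and then $d\le2$. This proves \eqref{eq:coef}.

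Modulo constants, the functions $c_{\vec y}$ on $Q$ have a uniform $\epsilon$-net of size $(C/\epsilon)^C$. Indeed,
\[
c_{\vec y}(x)-c_{\vec y}(0)=\min_i\big(|x-y_i|-|y_i|+t_i\big),\qquad t_i=|y_i|-\min_l|y_l|.
\]
Truncating the $t_i$ at $\sqrt d$ does not change the minimum. Projecting $y_i$ onto the ball of radius $1/\epsilon$ changes $|x-y_i|-|y_i|$ by $O(\epsilon)$. It remains to discretize these bounded parameters.

Take a net consisting of functions $c_{\vec y}$, with $\epsilon=\eta^{d+1}$. By Cauchy--Schwarz, passing to the net costs at most $C\epsilon|\Psi_j|^{1/2}\le C\eta^{(d+1)/2}$ in expectation. For fixed $\vec y$ and $p\ge2$, the Marcinkiewicz--Zygmund inequality and \eqref{eq:coef} bound the $L^p$ norm of the sum by $C_p\eta^{(d+1)/2}$. The maximum over the net loses a factor $(C2^{Cj})^{1/p}$, which is at most $C2^{j/4}$ for a large fixed $p$.
\qed\end{proof}

\begin{lemma}\label{lem:trace}
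If $\delta>0$ and $\mu_0\ge\delta\nu_Q$ is a prior, then
\[
\EE\big[\Gamma_Q(\mu_0+\delta\xi_Q\nu_Q)\big]\le Cr/\delta .
\]
The constant does not depend on $n$ or $f$.
\end{lemma}

\begin{proof}
Let $\mu=\mu_0+\delta\xi_Q\nu_Q$ and $K_\phi=\iint K_\mu(x,z)\phi(x)\phi(z)\,d\nu_Q\,d\nu_Q$. Project $K_\mu(\cdot,z)$ onto $E_J$, evaluate at $z$, and integrate over $z$. The result is
\[
\iint K_\mu\,d\nu_Q\,d\nu_Q+\sum_{j\le J}\sum_{\phi\in\Psi_j}K_\phi .
\]
Since $K_\mu(\cdot,z)$ is $n$-Lipschitz, this differs from $\int K_\mu(z,z)\,d\nu_Q$ by at most $Cn2^{-J}$. Hence $\Gamma_Q(\mu)=-\sum_j\sum_{\phi\in\Psi_j}K_\phi$, and the series converges uniformly in the $Z_\phi$.

By \eqref{eq:K}, the derivative of $\langle U_\mu,\phi\rangle$ with respect to $Z_\phi$ is $\delta a_jK_\phi$. Integration by parts gives
\[
\delta a_j\,\EE[K_\phi]=\EE\big[\tau_\phi\langle U_\mu,\phi\rangle\big].
\]
For every realization, $U_\mu$ is an average of functions $c_{\vec y}$. Lemma~\ref{lem:width} therefore yields
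\[
\EE[\Gamma_Q(\mu)]\le\frac{Cr}{\delta}\sum_{j\ge0}(j+1)^22^{-j/4}\le\frac{Cr}\delta .
\]
\qed\end{proof}

\begin{theorem}\label{thm:transfer}
Let $d\le2$ or $k=1$, and suppose that a truthful family has prior-independent ratio at most $R<\infty$. For every $N$, every finite $X\subset\erre^d$, and every $\varepsilon>0$, there is a truthful mechanism $g$ for $N$ agents with positions and reports in $X$ such that
\[
SC_g(\vec x)\le R\cdot SC_{opt}(\vec x)+\varepsilon\qquad\text{for all }\vec x\in X^N.
\]
\end{theorem}

\begin{proof}
After scaling and translating, $X$ lies in the interior of $\Omega$. Let $(f_n)$ be the family. Its guarantee for the uniform prior shows that $u_{f_n}(x;\cdot)$ is integrable for all large $n$.

Fix $0<\delta<1/|X|$, and choose disjoint cubes $Q_x\subset\Omega$ of side $r$ centred at the points $x\in X$. Write $\nu_x=\nu_{Q_x}$, and draw independent perturbations $\xi_x=\xi_{Q_x}$. Associate to each $\vec x\in X^N$ the prior
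\[
\mu[\vec x]=\sum_{x\in X}\Big(\delta+(1-\delta|X|)\,\mu_{\vec x}(\{x\})+\delta\xi_x\Big)\nu_x .
\]
It satisfies $W_1(\mu[\vec x],\mu_{\vec x})\le\sqrt d\,(r+\delta|X|)$.

Let $\vec x'$ arise from $\vec x$ by changing one entry from $x$ to $x'$. The segment $\mu^s=(1-s)\mu[\vec x']+s\mu[\vec x]$ has direction $\frac{1-\delta|X|}N(\nu_x-\nu_{x'})$. By \eqref{eq:K}, the derivative of $\int U_{\mu^s}\,d\nu_x$ is at most $\Gamma_{Q_x}(\mu^s)$. Since each $U_\mu$ is $1$-Lipschitz,
\begin{equation}\label{eq:gain}
U_{\mu[\vec x]}(x)-U_{\mu[\vec x']}(x)\le2\sqrt d\,r+\int_0^1\Gamma_{Q_x}(\mu^s)\,ds .
\end{equation}
Let $\Gamma\ge0$ be the sum of the last integral over the finitely many profiles and deviations. Apply Lemma~\ref{lem:trace} to each term, conditionally on the other perturbations. We get $\EE[\Gamma]\le C'r/\delta$, where $C'$ depends only on $N$, $|X|$, $k$, and $d$. For every large $n$, Markov's inequality gives $\Gamma\le2C'r/\delta$ with probability at least $\frac12$.

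For any prior $\mu$, the quantities $\int U_\mu\,d\mu$ and $\EE[SC_{f_n}(\vec X_n)]$ differ by at most $\kappa_n$. So, for each realization of the perturbations and all sufficiently large $n$,
\begin{equation}\label{eq:good}
\int U_{\mu[\vec x]}\,d\mu[\vec x]\le R\cdot\OPT(\mu[\vec x])+\delta\qquad\text{for all }\vec x\in X^N.
\end{equation}
The probability of \eqref{eq:good} therefore tends to $1$. Fix $n$ and a realization for which both \eqref{eq:good} and the bound on $\Gamma$ hold.

On input $\vec x$, run $f_n$ on $n$ artificial agents drawn from $\mu[\vec x]$. The cost function of this mechanism is $U_{\mu[\vec x]}$. By \eqref{eq:good}, its Social Cost is at most
\[
R\cdot SC_{opt}(\vec x)+\delta+(R+1)\sqrt d\,(r+\delta|X|).
\]
By \eqref{eq:gain}, a lie gains at most $2\sqrt d\,r+2C'r/\delta$.

Let $g$ run this mechanism with probability $1-\delta$ and the Random Dictator otherwise. The latter adds at most $\delta\sqrt d$ to the Social Cost, and it charges each lie at least $\frac\delta N\min_{x\ne x'}|x-x'|$. Choosing first $\delta$ and then $r$ small enough proves the theorem.
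\qed\end{proof}

It remains to supply worst-case instances. The one for $k\ge2$ is a three-cluster argument in the style of \cite{LWZ}.

\begin{proof}[of Theorem~\ref{thm:main}]
The median and Corollary~\ref{cor:upper} settle the positive cases.

Let $k\ge2$ and $d\le2$, and suppose that ratio $R$ is achievable. On the first coordinate axis, put $L$ agents at each of the $k-1$ points $0,10,\dots,10(k-2)$. Add two agents whose positions lie in $\{\pm1,\pm\frac43\}$. We consider the profiles in which these two are at $(-1,1)$, $(-1,\frac43)$, or $(-\frac43,1)$. In each, the optimal sum of costs is at most $1$. Theorem~\ref{thm:transfer} gives truthful mechanisms whose expected sum of costs is at most $R+o(1)$ as $L\to\infty$.

The expected cost at each crowded point is then $O(1/L)$. With probability $1-o(1)$, each of them has a facility within distance $L^{-1/2}$. Let $y\in\erre^d$ be the remaining facility on this event, and let it be arbitrary otherwise. The expected cost at $x\in[-\frac43,\frac43]$ is $\EE[\min(|x|,|x-y|)]+o(1)$.

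We have $\min(1,|y+1|)+\min(1,|y-1|)\ge1$. So, in the first profile, one of the two agents pays at least $\frac12-o(1)$. By symmetry of the argument, assume it is the agent at $1$. Truthfulness then gives $\EE[\min(1,|y-1|)]\ge\frac12-o(1)$ in the second profile. For every $y$,
\[
\min(1,|y+1|)+\min\big(\tfrac43,|y-\tfrac43|\big)\ge\tfrac56+\tfrac12\min(1,|y-1|).
\]
Indeed, the left side is at least $\frac43$ if $|y+1|<1$, and at least $1+(\min(1,|y-1|)-\frac13)_+$ otherwise. Taking expectations gives $R\ge\frac56+\frac14=\frac{13}{12}$.

Finally, let $k=1$ and $d\ge2$, and suppose that $\beta(1,d)=1$. In a coordinate plane, place agents at $(0,0)$, $(3,0)$, $(0,-1)$, and $(2,1)$. By the triangle inequality, the unique optimum is the intersection $(1,0)$ of the two diagonals. If the last agent reports $(4,1)$, the unique optimum is $(2,0)$.

Theorem~\ref{thm:transfer} gives truthful mechanisms whose excess cost on both profiles tends to $0$. The Social Cost is convex with a unique minimizer, so the expected distance from the facility to the optimum tends to $0$. The lie then lowers the last agent's cost from $\sqrt2+o(1)$ to $1+o(1)$, a contradiction.
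\qed\end{proof}

\begin{remark}
This section uses the truthfulness of $f_n$ only through \eqref{eq:K}. The lower bounds therefore hold even for families that are merely Bayesian truthful under every prior.
\end{remark}

\section{Conclusion and Future Works}

We have determined when a designer can learn the optimal facility locations from strategic agents without knowing their distribution. With at least two facilities, this is possible exactly from dimension three on. In lower dimensions the worst-case obstructions persist, so the asymptotic optimality found in \cite{AZ} cannot be extended to all bounded densities by any choice of truthful mechanism.

Our mechanism establishes existence and is not practical. Its constants are enormous, and with small probability it places facilities outside $\Omega$. It would be useful to find the best convergence rate, and to treat unbounded supports or facilities confined to $\Omega$. The priors in Section~\ref{sec:lower} are bounded but not smooth, so narrower classes, such as log-concave densities, need a separate analysis. Finally, we do not know whether a deterministic family can be universally optimal when $k\ge2$ and $d\ge3$.

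\end{document}
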